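\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\xb}{\pmb{x}}
\newcommand{\yb}{\pmb{y}}
\newcommand{\zb}{\pmb{z}}
\newcommand{\vb}{\pmb{v}}
\newcommand{\cb}{\pmb{c}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\bopt}[1]{\beta_{{\sf opt},#1}}

\begin{document}

\title{Index Codes with Near-Minimum Locality for All Unicast Problems: The Exact Worst-Case Loss Relative to Linear Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{locality} of an index code is the largest number of codeword symbols that a receiver reads per message symbol that it demands. For localities above one, the best broadcast rate is known only for special side information patterns, and the known general methods for giving a linear code constant locality can increase its length exponentially. In this paper we show that a constant factor suffices, and we find the exact worst-case loss. Suppose that a unicast problem has linear broadcast rate at most $\lambda$ and that each receiver demands at least $w$ messages. For every $r>1$, we show that its optimal rate at locality $r$ is at most $\max\{\lambda,\frac{r}{r-1}(\lambda-w)\}$. The codes are linear, and their message length is exponential in the number of receivers. For $\lambda>w+1$, this value is the supremum of the optimal rate over all such problems, even when non-linear codes are allowed. Hence the worst-case ratio of the rate at locality $r$ to the linear rate is exactly $r/(r-1)$. We also show that the linear rate cannot be replaced by the unrestricted optimal rate: with that benchmark the worst-case ratio is at least $(r-1)^{-1-\kappa}$, for a constant $\kappa>0$ and all $r$ close enough to one.
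\end{abstract}

\section{Introduction}\label{sec:intro}

In index coding, one transmitter serves several receivers over a noiseless broadcast link, and each receiver already holds some of the messages~\cite{BBJK}. Coding across messages can greatly reduce the \emph{broadcast rate}, which is the codeword length divided by the message length. However, a receiver may then have to read the whole codeword to recover one message. The \emph{locality} $r\geq1$ of a code measures this cost. It is the largest number of codeword symbols read by a receiver per demanded symbol~\cite{HL,NKLD}. The basic question about locally decodable index codes is how much of the coding gain survives when $r$ is small.

We consider \emph{unicast} problems, with messages $\xb_1,\dots,\xb_N$ and receivers $u_1,\dots,u_n$. Receiver $u_i$ demands the messages indexed by $W_i$ and knows those indexed by $K_i\subseteq[N]\setminus W_i$. The non-empty sets $W_1,\dots,W_n$ partition $[N]$. The remaining indices $Y_i=[N]\setminus(W_i\cup K_i)$ form the \emph{interference} at $u_i$. The problem is \emph{single unicast} if $|W_i|=1$ for all $i$.

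Prior work gives exact answers mainly at $r=1$. Natarajan, Krishnan, Lalitha and Dau~\cite{NKLD} proved that fractional clique covering is optimal there for single unicast problems. They also found the whole trade-off for the directed $3$-cycle, and the trade-off among linear codes for all directed cycles. Joy and Natarajan~\cite{JN} allowed several demands per receiver, proved that clique covering is optimal at $r=1$ for three receivers, and left larger localities open. For general problems, the known way to reach a prescribed locality is to compose a scalar linear index code with a covering code~\cite{NKLD,KSCF}. For example, Karmoose, Song, Cardone and Fragouli~\cite{KSCF} turn a binary code of length $\lambda$ into one with integer locality $r$ and length at most $r2^{\lceil\lambda/r\rceil}$. They also show that, for fixed $r$, exponential growth in $\lambda$ is unavoidable for such scalar transformations.

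In this paper we remove the exponential loss. Let $\beta^*_{\Bc}(r)$ be the optimal rate of a unicast problem $\Bc$ at locality $r$, and let $\lambda_{\Bc}$ be its optimal vector linear rate with no constraint on locality. Our main result, Theorem~\ref{thm:main}, is that
\begin{equation}\label{eq:intro}
\sup\Big\{\beta^*_{\Bc}(r)\;:\;\lambda_{\Bc}\leq\lambda,\ \min_i|W_i|\geq w\Big\}=\max\Big\{\lambda,\ \frac{r}{r-1}(\lambda-w)\Big\}
\end{equation}
for all integers $w\geq1$ and all real $\lambda>w+1$ and $r>1$. The upper bound holds for all $\lambda\geq w$. Thus locality $2$ costs at most a factor of $2$ over the linear rate, and locality $1+\epsilon$ costs at most a factor of $1+1/\epsilon$, whatever the number of receivers and the field. Neither factor can be improved, even with non-linear codes. The statement concerns the worst problem with given parameters, and a particular problem may have a better trade-off. Our second result, Theorem~\ref{thm:nonlinear}, shows that the benchmark matters. As $r\to1$, the worst-case loss relative to the best \emph{non-linear} code grows with a strictly larger power of $1/(r-1)$.

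The achievability proof rests on the coded caching scheme of Maddah-Ali and Niesen~\cite{MN14,MN15}, with the zero padding used for unequal caches~\cite{WLTL}. That scheme is known to deliver functions of the data as well as files~\cite{LMYA,WSJTC}, and a similar cancellation gives zigzag codes their low repair access~\cite{TWB}. Our observation is that a receiver can fill such a cache by reading a small part of a conventional index code. The converse combines a weighted chain rule argument, in the spirit of Shearer's lemma~\cite{CGFS}, with the expansion of subspace inclusion graphs.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:prelim} develops the tools. We prove~\eqref{eq:intro} in Section~\ref{sec:main} and treat the non-linear benchmark in Section~\ref{sec:nonlinear}.

\emph{Notation:} We write $[N]=\{1,\dots,N\}$, $[0]=\emptyset$, $(z)_+=\max\{z,0\}$ and $\xb_J=(\xb_j,\,j\in J)$. The tuple of all $\xb_{j'}$ with $j'\neq j$ is denoted by $\xb_{\neq j}$.

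\section{System Model and Background}\label{sec:model}

\subsubsection*{Locality in index coding}

We use the model of~\cite{JN}, with an arbitrary fixed finite field $\Fb$ as the alphabet. An encoder, not necessarily linear, maps $\xb_1,\dots,\xb_N\in\Fb^m$ to a codeword $\cb\in\Fb^\ell$. Receiver $u_i$ reads a fixed set of positions $R_i\subseteq[\ell]$. The code is \emph{valid} if $\xb_{W_i}$ is a function of $(\cb_{R_i},\xb_{K_i})$ for each $i$. Its rate is $\beta=\ell/m$ and its locality is $\max_i|R_i|/(m|W_i|)$.

The infimum of the rates of valid codes with locality at most $r$, over all $m$, is $\beta^*_{\Bc}(r)$. Without the locality constraint the infimum is $\bopt{\Bc}$. If in addition the encoder must be $\Fb$-linear, the infimum is the \emph{linear rate} $\lambda_{\Bc}$.

\begin{definition}
For an integer $w\geq1$ and a real $\lambda\geq w$, the \emph{worst-case rate function} $\beta^*_{w,\lambda}(r)$ is the supremum of $\beta^*_{\Bc}(r)$ over all unicast problems $\Bc$ with $\lambda_{\Bc}\leq\lambda$ and $|W_i|\geq w$ for every $i$.
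\end{definition}

\subsubsection*{Graphs associated with index coding}

A single unicast problem is identified with its side information graph, which has an edge $(i,j)$ when $j\in K_i$. The \emph{equivalent single unicast problem} (ESUP) of $\Bc$ replaces $u_i$ with $|W_i|$ receivers, each knowing $\xb_{K_i}$ and demanding one message of $W_i$. This does not change the unconstrained optimal rate.

The vertices of the \emph{lexicographic product} $G\bullet G'$ are the pairs $(i,j)$ with $i$ in $G$ and $j$ in $G'$. Those with first coordinate $i$ form \emph{block} $i$. Receiver $(i,j)$ knows every block $i'\in K_i$, and knows the messages $(i,j')$ with $j'\in K'_j$. By~\cite[Theorem~2.2]{BKL},
\begin{equation}\label{eq:lex}
\bopt{G\bullet G'}\leq\bopt{G}\,\bopt{G'}.
\end{equation}
Indeed, one encodes each block with a code for $G'$ and uses the resulting codewords as the messages of a code for $G$.

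\subsubsection*{Information-theoretic conventions}

Logarithms and entropies are to the base $|\Fb|$ unless another base is shown. When we analyze a code, the messages are independent and uniform. For $T\subseteq[\ell]$, $J\subseteq[N]$ and $i\in[n]$, put
\[
h_T(J)=H(\cb_T\mid\xb_{[N]\setminus J}),\qquad I_i(T)=I(\xb_{W_i};\cb_{T\cap R_i}\mid\xb_{K_i}).
\]
A valid code has $I_i([\ell])=m|W_i|$. We will evaluate these deterministic functions at a random receiver index $U$ and a random set $Z$. The symbol $\Eb$ denotes the average over that choice.

\section{Technical Preliminaries}\label{sec:prelim}

We first give the encoding used for achievability. We then prove a general lower bound on the rate, and construct problems to which it applies.

\subsection{Reading a Function of the Codeword}

The next lemma stores many vectors together so that any one of $n$ prescribed functions of them can be computed from few stored symbols. As an example, take two functions $f_1,f_2$ with equal output lengths, and store $\zb_1$, $\zb_2$ and $f_1(\zb_2)+f_2(\zb_1)$. Reading $\zb_i$ and the sum gives both $f_i(\zb_1)$ and $f_i(\zb_2)$.

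\begin{lemma}\label{lem:store}
Let $f_i:\Fb^L\to\Fb^{s_i}$, $i\in[n]$, be functions, let $s=\min_is_i\geq1$, and let $\rho>1$ be rational. For some $M\geq1$ there is an encoding of $\zb_1,\dots,\zb_M\in\Fb^L$ into at most
\[
M\max\Big\{L,\ \frac{\rho}{\rho-1}(L-s)\Big\}
\]
symbols such that, for each $i$, a fixed set of at most $\rho Ms_i$ symbols determines $f_i(\zb_1),\dots,f_i(\zb_M)$. The encoding is linear if all the $f_i$ are linear.
\end{lemma}
\begin{proof}
The first part of the encoding is $\zb_1,\dots,\zb_M$. Let $\mathcal U=\{i:\rho s_i<L\}$. For $i\notin\mathcal U$ it suffices to read this part, so assume $\mathcal U\neq\emptyset$. For $i\in\mathcal U$ and $S\subseteq\mathcal U$, define
\[
\mu_i=\frac{(\rho-1)s_i}{L-s_i}\in(0,1),\qquad \pi(S)=\prod_{i\in S}\mu_i\prod_{i\in\mathcal U\setminus S}(1-\mu_i).
\]
Let $M$ be the product of the denominators of the $\mu_i$. Divide the $M$ vectors into groups indexed by $S\subseteq\mathcal U$, where group $S$ has $M\pi(S)$ members. Let $\yb_{i,S}$ be the concatenation of the values of $f_i$ on group $S$. The second part of the encoding consists of the sums
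\[
\pmb p_S=\sum_{i\in S}\yb_{i,S\setminus\{i\}},\qquad\emptyset\neq S\subseteq\mathcal U,
\]
where shorter summands are padded on the right with zeros. The summand with index $i$ has length
\[
s_iM\pi(S)\frac{1-\mu_i}{\mu_i}=M\pi(S)\frac{L-\rho s_i}{\rho-1}\leq M\pi(S)\frac{L-\rho s}{\rho-1}.
\]
Since $\sum_S\pi(S)=1$, the total length is at most $ML+M\frac{L-\rho s}{\rho-1}=M\frac{\rho}{\rho-1}(L-s)$.

To compute $f_i$ for $i\in\mathcal U$, first read all groups whose index contains $i$. This takes $\mu_iML$ symbols and gives $f_i$ on these groups. Next, for every $S\ni i$, read the prefix of $\pmb p_S$ that has the length of $\yb_{i,S\setminus\{i\}}$. This takes $(1-\mu_i)Ms_i$ symbols in all. Each other summand of $\pmb p_S$ is a function of a group $S\setminus\{j\}$ whose index contains $i$, so it is known and can be subtracted. This gives $f_i$ on all the remaining groups. The number of symbols read is $M(s_i+\mu_i(L-s_i))=\rho Ms_i$.
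\end{proof}

\subsection{A Lower Bound on the Rate}

\begin{lemma}\label{lem:h}
For any code and any $T$, the function $h_T$ is non-decreasing and submodular, and $h_T(\emptyset)=0$. If $J\subseteq Y_i$, then
\[
h_T(J\cup W_i)-h_T(J)\geq I_i(T).
\]
\end{lemma}
\begin{proof}
Conditioning reduces entropy, and $\cb$ is a function of the messages. This gives monotonicity and $h_T(\emptyset)=0$. Submodularity follows from that of joint entropy, because $h_T(J)=H(\cb_T,\xb_{[N]\setminus J})-m(N-|J|)$. Hence the displayed difference is at least $h_T(Y_i\cup W_i)-h_T(Y_i)=I(\xb_{W_i};\cb_T\mid\xb_{K_i})\geq I_i(T)$.
\end{proof}

We call random variables $U$ and $Z$ \emph{$\delta$-independent} if $|\mathrm{Cov}(f(U),g(Z))|\leq\delta$ for all functions $f,g$ with values in $[0,1]$. Suppose that a random set $Z$ of messages always interferes at a random receiver $U$, and yet is nearly independent of $U$. Then the receiver cannot, on average, avoid the positions occupied by $Z$. The next theorem makes this quantitative.

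\begin{theorem}\label{thm:bound}
Let $|W_i|=w$ for all $i$, and consider a valid code with rate $\beta$ and locality at most $r$. Let $U\in[n]$ and $Z\subseteq[N]$ be $\delta$-independent, with $Z\subseteq Y_U$ always. Suppose that $\gamma>0$ and $\theta\in(0,1]$ satisfy
\begin{equation}\label{eq:hyp}
\Eb\,h_T(Z)\geq\gamma\big(\Eb\,I_U(T)-(1-\theta)wm\big)\quad\text{for all }T\subseteq[\ell].
\end{equation}
Then
\begin{equation}\label{eq:bound}
(\beta-\gamma\theta w)\big((r-1)w+\delta\beta\big)\geq\gamma\,(\theta w-\delta\beta)_+^2.
\end{equation}
\end{theorem}
\begin{proof}
Let $p_t=\Pr(t\in R_U)$, and order the positions so that $p_1\geq\dots\geq p_\ell$. Define
\[
e_t=\Eb\big[h_{[t]}(Z)-h_{[t-1]}(Z)\big],\qquad\iota_t=\Eb\big[I_U([t])-I_U([t-1])\big].
\]
The first bracket equals $H(c_t\mid\cb_{[t-1]},\xb_{[N]\setminus Z})$, which is a function of $Z$ with values in $[0,1]$. The second bracket is zero if $t\notin R_U$. If $t\in R_U$, it equals
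\[
I(\xb_{W_U};c_t\mid\cb_{R_U\cap[t-1]},\xb_{K_U})\leq1-H(c_t\mid\cb_{R_U\cap[t-1]},\xb_{K_U\cup W_U})\leq1-H(c_t\mid\cb_{[t-1]},\xb_{[N]\setminus Z}),
\]
where the last step uses $Z\subseteq Y_U$. By $\delta$-independence,
\begin{equation}\label{eq:pointwise}
0\leq\iota_t\leq p_t(1-e_t)+\delta.
\end{equation}
We have $\sum_t\iota_t=wm$ and $\sum_tp_t\leq rwm$. Summing~\eqref{eq:pointwise} therefore gives
\begin{equation}\label{eq:budget}
\sum_tp_te_t\leq(r-1)wm+\delta\ell.
\end{equation}

Define $\iota'_t$ through its partial sums, $\sum_{t\leq s}\iota'_t=\big(\sum_{t\leq s}\iota_t-(1-\theta)wm\big)_+$. Then $0\leq\iota'_t\leq\iota_t$ and $\sum_t\iota'_t=\theta wm$. Hypothesis~\eqref{eq:hyp} with $T=[s]$, together with $e_t\geq0$, shows that $\sum_{t\leq s}(e_t-\gamma\iota'_t)\geq0$ for every $s$. The case $s=\ell$ gives
\begin{equation}\label{eq:slack}
\sum_t(1-e_t)\leq\ell-\gamma\theta wm.
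\end{equation}
With $p_{\ell+1}=0$, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_tp_t(e_t-\gamma\iota'_t)=\sum_s(p_s-p_{s+1})\sum_{t\leq s}(e_t-\gamma\iota'_t)\geq0.
\end{equation}
Finally, \eqref{eq:pointwise} implies
\[
\iota'_t-\delta\leq\min\{\iota'_t,\,p_t(1-e_t)\}\leq\sqrt{p_t\iota'_t}\,\sqrt{1-e_t}.
\]
Sum over $t$, apply the Cauchy--Schwarz inequality, and use \eqref{eq:budget}--\eqref{eq:abel}:
\[
(\theta wm-\delta\ell)_+^2\leq\Big(\sum_tp_t\iota'_t\Big)\Big(\sum_t(1-e_t)\Big)\leq\frac{(r-1)wm+\delta\ell}{\gamma}\,(\ell-\gamma\theta wm).
\]
Multiplying by $\gamma/m^2$ proves~\eqref{eq:bound}.
\end{proof}

\begin{corollary}\label{cor:limit}
Fix $r>1$, $w$, $\gamma$ and $\theta$. Let $\Bc_q$ be a sequence of problems such that every valid code for $\Bc_q$ with locality at most $r$ meets the hypotheses of Theorem~\ref{thm:bound} with $\delta=\delta_q$, where $\delta_q\to0$. Then
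\[
\liminf_{q\to\infty}\beta^*_{\Bc_q}(r)\geq\gamma w\Big(\theta+\frac{\theta^2}{r-1}\Big).
\]
\end{corollary}
\begin{proof}
If the lower limit $\bar\beta$ is finite, choose codes along a subsequence whose rates tend to $\bar\beta$. In the limit, \eqref{eq:bound} reads $(\bar\beta-\gamma\theta w)(r-1)w\geq\gamma\theta^2w^2$.
\end{proof}

\subsection{The Unicast Problem $\Bc_q(k,b,w)$}\label{sec:family}

Let $\Fb_q$ be a finite extension of $\Fb$, and let $k,b,w$ be positive integers with $k>(w+1)b$. A \emph{label} is a $k\times k$ matrix $P$ over $\Fb_q$ of rank $b$ with $P^2=P$. Labels $P,P'$ are \emph{orthogonal} if $PP'=P'P=0$. No label is orthogonal to itself.

The problem $\Bc_q(k,b,w)$ has one receiver for each ordered tuple $(P_1,\dots,P_w)$ of pairwise orthogonal labels. This receiver demands $w$ messages of its own, which carry the labels $P_1,\dots,P_w$. Its interference consists of all messages whose label is orthogonal to each of $P_1,\dots,P_w$. It knows all the remaining messages. For $w=1$ the side information graph is undirected. It is then a version of the universal graphs for minrank due to Peeters~\cite{Peeters} and, for $b>1$, to Bukh and Cox~\cite{BC}. Spectral properties of Peeters' graphs were used in index coding in~\cite{CH}.

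We now define $U$ and $Z$. Choose a uniformly random ordered basis $\vb_1,\dots,\vb_k$ of $\Fb_q^k$. For $j\in[k-b+1]$, let $Q_j$ be the label that fixes $\vb_j,\dots,\vb_{j+b-1}$ and annihilates the other basis vectors. Two of these labels are orthogonal when their windows of indices are disjoint. Let $J(i,j)$ be the set of all messages with a label in $\{Q_i,\dots,Q_j\}$, which is empty if $j<i$. Put $d=k-wb-1\geq b$, and define
\begin{equation}\label{eq:UZ}
U=(Q_{d+2},\,Q_{d+2+b},\,\dots,\,Q_{k-b+1}),\qquad Z=J(1,d-b+1).
\end{equation}
The windows used by $Z$ lie in $[d]$, and the $w$ windows used by $U$ partition $\{d+2,\dots,k\}$. Hence $Z\subseteq Y_U$. The unused vector $\vb_{d+1}$ will make $U$ and $Z$ nearly independent.

The next proof is related to the alignment chain arguments of~\cite{MCJ}.

\begin{lemma}\label{lem:window}
For $\Bc=\Bc_q(k,b,w)$ we have $\bopt{\Bc}=\lambda_{\Bc}=k/b$. Moreover, every valid code for $\Bc$ satisfies
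\[
\Eb\,h_T(Z)\geq\frac{d}{wb}\,\Eb\,I_U(T)\quad\text{for all }T\subseteq[\ell].
\]
\end{lemma}
\begin{proof}
Fix $T$. Put $\iota=\Eb\,I_U(T)$ and $g(j)=\Eb\,h_T(J(1,j))$ for $0\leq j\leq k-b+1$. A cyclic shift of the basis does not change its distribution, so $\Eb\,h_T(J(i+1,i+j))=g(j)$ whenever $i+j\leq k-b+1$. Submodularity for $J(1,j)$ and $J(2,j+1)$ gives $2g(j)\geq g(j+1)+g(j-1)$. Thus $g$ is concave.

Lemma~\ref{lem:h} with $J=\emptyset$, followed by subadditivity over the $w$ labels of $U$, gives $wg(1)\geq\iota$. The windows of $Q_1,\dots,Q_{d-b+2}$ lie in $[d+1]$, so $J(1,d-b+2)\subseteq Y_U$. Also $W_U\subseteq J(1,k-b+1)$. Hence Lemma~\ref{lem:h} gives
\begin{equation}\label{eq:last}
g(k-b+1)-g(d-b+2)\geq\iota.
\end{equation}
The left side is a sum of $wb$ consecutive increments of $g$. By concavity, every earlier increment is at least $\iota/(wb)$. Therefore
\begin{equation}\label{eq:g}
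g(j)\geq\frac{\iota}{w}+\frac{(j-1)\iota}{wb}=\frac{j+b-1}{wb}\,\iota\qquad\text{for }1\leq j\leq d-b+2.
\end{equation}
The case $j=d-b+1$ is the stated inequality. For $T=[\ell]$ we have $\iota=wm$, and \eqref{eq:last} and~\eqref{eq:g} give $\ell\geq g(k-b+1)\geq km/b$. So $\bopt{\Bc}\geq k/b$.

For a matching code, take messages in $\Fb_q^b$. Let $V_j$ be a $k\times b$ matrix whose columns span the image of the label of message $j$, and send $\sum_jV_j\xb_j\in\Fb_q^k$. To decode a demanded message $j$, a receiver subtracts its side information and multiplies by the label of $j$. By orthogonality, only $V_j\xb_j$ remains, and it determines $\xb_j$. This code is $\Fb$-linear and has rate $k/b$.
\end{proof}

The following spectral estimate is standard. We include its short proof.

\begin{lemma}\label{lem:flag}
Let $0\leq j<k$, and let $(A,A')$ be uniform among the pairs of subspaces $A\subset A'$ of $\Fb_q^k$ with dimensions $j$ and $j+1$. If $f(A)$ and $g(A')$ are real with mean zero, then $(\Eb fg)^2\leq q^{-1}\,\Eb f^2\,\Eb g^2$.
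\end{lemma}
\begin{proof}
Put $\psi_i=(q^i-1)/(q-1)$, so that $\psi_{i+1}=q\psi_i+1$. Let $C_j$ be the inclusion matrix with rows indexed by the subspaces of dimension $j+1$ and columns by those of dimension $j$. Its row sums are $\psi_{j+1}$ and its column sums are $\psi_{k-j}$. Thus $C_j$ and $C_j^{\sf T}$ map zero-sum vectors to zero-sum vectors, and they have the same squared norm $\sigma_j$ on such vectors. Note that $\sigma_0=0$.

Two distinct $j$-dimensional subspaces span a space of dimension $j+1$ exactly when they meet in dimension $j-1$. Comparing entries, we get for $j\geq1$
\[
C_j^{\sf T}C_j=C_{j-1}C_{j-1}^{\sf T}+(\psi_{k-j}-\psi_j)\,\mathrm{Id}.
\]
So $\sigma_j=\sigma_{j-1}+\psi_{k-j}-\psi_j$, and induction gives $\sigma_j=q\psi_j\psi_{k-j-1}$. Passing from sums to averages, the claimed inequality holds with the constant $\sigma_j/(\psi_{j+1}\psi_{k-j})$. This is at most $1/q$, since $\psi_{i+1}\geq q\psi_i$.
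\end{proof}

\begin{lemma}\label{lem:mix}
The variables $U$ and $Z$ in~\eqref{eq:UZ} are $\delta_q$-independent, where $\delta_q=\frac{1}{4\sqrt q}+\frac{6}{q-1}$.
\end{lemma}
\begin{proof}
Consider the spans
\[
A=\langle\vb_1,\dots,\vb_d\rangle\subset A'=\langle\vb_1,\dots,\vb_{d+1}\rangle,\qquad B=\langle\vb_{d+2},\dots,\vb_k\rangle\subset B'=\langle\vb_{d+1},\dots,\vb_k\rangle.
\]
They satisfy
\begin{equation}\label{eq:transverse}
A\cap B'=A'\cap B=\{0\}.
\end{equation}
Conversely, take any nested pairs with these dimensions that satisfy~\eqref{eq:transverse}. Then $A'\cap B'$ has dimension one and $\Fb_q^k=A\oplus(A'\cap B')\oplus B$. The bases that produce these pairs are obtained by choosing an ordered basis of each of the three summands. It follows that $(A,A',B,B')$ is distributed as two independent uniform nested pairs conditioned on~\eqref{eq:transverse}. Given the four subspaces, the bases of $A$ and $B$ are independent and uniform.

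Now $U$ is determined by $A'$ and the basis of $B$, while $Z$ is determined by $B'$ and the basis of $A$. Averaging over these bases, for any $[0,1]$-valued $f,g$ we obtain $[0,1]$-valued $\tilde f,\tilde g$ with
\[
\mathrm{Cov}\big(f(U),g(Z)\big)=\mathrm{Cov}\big(\tilde f(A',B),\tilde g(A,B')\big).
\]
Extend $\tilde f$ and $\tilde g$ by zero to pairs of subspaces that are not complementary.

Suppose first that we do not condition on~\eqref{eq:transverse}. Conditional expectation from functions of $(A,B')$ to functions of $(A',B)$ is then a tensor product of two operators. Each factor preserves constants and means, and has norm at most $q^{-1/2}$ on functions of mean zero, by Lemma~\ref{lem:flag}. The product has the same properties. Both variances are at most $1/4$, so the covariance has absolute value at most $1/(4\sqrt q)$.

By a union bound over one-dimensional subspaces, independent uniform subspaces of dimensions $j$ and $k-j$ meet non-trivially with probability at most $\psi_j\psi_{k-j}/\psi_k\leq1/(q-1)$. So~\eqref{eq:transverse} fails with probability at most $2/(q-1)$. Conditioning on it changes each of $\Eb\tilde f$, $\Eb\tilde g$ and $\Eb\tilde f\tilde g$ by at most $2/(q-1)$. It therefore changes the covariance by at most $6/(q-1)$.
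\end{proof}

\section{Optimal Worst-Case Rate for All Localities Above One}\label{sec:main}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every integer $w\geq1$ and all real $\lambda>w+1$ and $r>1$,
\[
\beta^*_{w,\lambda}(r)=\max\Big\{\lambda,\ \frac{r}{r-1}(\lambda-w)\Big\}.
\]
The upper bound holds for every $\lambda\geq w$ and needs only linear codes. The supremum is approached by problems with $\bopt{\Bc}=\lambda_{\Bc}$ in which every receiver demands exactly $w$ messages. For $w=1$ these problems have undirected side information graphs.
\end{theorem}

\subsubsection{Proof of achievability for Theorem~\ref{thm:main}}

Let $\lambda_{\Bc}\leq\lambda$ and $|W_i|\geq w$ for all $i$. Fix $\lambda'>\lambda$ and a rational $\rho\in(1,r]$. Take a valid linear code $\zb=\sum_jV_j\xb_j$ for $\Bc$ with message length $m$ and codeword length $L\leq\lambda'm$.

Let $\mathcal N_i\subseteq\Fb^L$ be spanned by the columns of the matrices $V_j$, $j\in Y_i$. Since the code is valid, the map $\xb_{W_i}\mapsto\sum_{j\in W_i}V_j\xb_j$ is injective modulo $\mathcal N_i$. It therefore has a linear left inverse $f_i:\Fb^L\to\Fb^{m|W_i|}$ that vanishes on $\mathcal N_i$. Then
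\[
\xb_{W_i}=f_i(\zb)-f_i\Big(\sum_{j\in K_i}V_j\xb_j\Big),
\]
so $u_i$ needs only $f_i(\zb)$ and its side information.

Apply Lemma~\ref{lem:store} to these functions, with $s_i=m|W_i|\geq mw$. Split messages of length $Mm$ into $M$ parts, encode the parts into $\zb_1,\dots,\zb_M$, and broadcast the encoding given by the lemma. The resulting code is linear and valid. Receiver $u_i$ reads at most $\rho Mm|W_i|$ symbols, so the locality is at most $r$. The rate is at most $\max\{\lambda',\frac{\rho}{\rho-1}(\lambda'-w)\}$. Let $\lambda'\to\lambda$ and $\rho\to r$.\hfill$\square$

\subsubsection{Proof of converse for Theorem~\ref{thm:main}}

Let $k=\lfloor\lambda b\rfloor$. Since $\lambda>w+1$, we have $k>(w+1)b$ for all large $b$. By Lemma~\ref{lem:window}, the problem $\Bc_q=\Bc_q(k,b,w)$ has linear rate $k/b\leq\lambda$, and $\beta^*_{\Bc_q}(r)\geq\bopt{\Bc_q}=k/b$.

By Lemmas~\ref{lem:window} and~\ref{lem:mix}, Corollary~\ref{cor:limit} applies with $\theta=1$ and $\gamma=(k-wb-1)/(wb)$. Letting $q\to\infty$ through the powers of $|\Fb|$, we obtain
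\[
\beta^*_{w,\lambda}(r)\geq\max\Big\{\frac kb,\ \frac{r}{r-1}\Big(\frac{k-1}{b}-w\Big)\Big\}.
\]
Now let $b\to\infty$.\hfill$\square$

\begin{corollary}\label{cor:price}
For every $r>1$,
\[
\sup_{\Bc}\frac{\beta^*_{\Bc}(r)}{\lambda_{\Bc}}=\frac{r}{r-1},
\]
where $\Bc$ ranges over all unicast problems. The supremum over undirected single unicast problems is the same.
\end{corollary}
\begin{proof}
For the upper bound, use Theorem~\ref{thm:main} with $w=1$ and $\lambda=\lambda_{\Bc}$. For the lower bound, take $w=1$ and let $\lambda\to\infty$.
\end{proof}

Since $\beta^*_{\Bc}$ is non-increasing, Theorem~\ref{thm:main} also gives $\beta^*_{w,\lambda}(1)=\infty$ for $\lambda>w+1$. The minimum-locality point studied in~\cite{NKLD,JN} can thus be arbitrarily far above the rest of the trade-off. For example, the problems with linear rate at most $3$ have unbounded optimal rates at locality $1$, while all of them satisfy $\beta^*_{\Bc}(1.1)\leq22$.

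\section{The Loss Relative to Non-Linear Codes}\label{sec:nonlinear}

The achievability proof uses linearity only to find a short function $f_i$ of the codeword that is sufficient for $u_i$. A non-linear code need not have such functions. We now show that this obstruction cannot be removed by another construction.

\begin{theorem}\label{thm:nonlinear}
There are constants $\kappa>0$ and $r_0>1$, depending only on $\Fb$, such that for every $r\in(1,r_0)$ some single unicast problem $G$ satisfies
\[
\beta^*_G(r)\geq(r-1)^{-1-\kappa}\,\bopt{G}.
\]
\end{theorem}

At locality close to one, $\cb_{R_i}$ is a function of $\cb$ and is nearly a function of $\xb_{K_i\cup W_i}$. It thus acts as common information, and common information is known to imply Ingleton's inequality~\cite{HRSV}. We build a problem from a distribution that violates this inequality, as Chan and Grant did for network coding~\cite{CG}. We amplify the gap with lexicographic products, following Blasiak, Kleinberg and Lubetzky~\cite{BKL}, and then apply Theorem~\ref{thm:bound}.

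\subsection{A Ten Receiver Unicast Problem}

We write $134$ for $\{1,3,4\}$, and so on. Let
\[
\Sc_1=\{13,14,23,24,34\},\qquad\Sc_2=\{3,4,12,134,234\}.
\]
We use a well known distribution on four points, see~\cite{MS}. Let $\xi_1,\xi_2$ be independent uniform bits, and let $\xi_3=\min\{\xi_1,\xi_2\}$ and $\xi_4=\max\{\xi_1,\xi_2\}$. Put $\nu(S)=\sum_{a\in S}H(\xi_a)-H(\xi_S)$. Expanding into entropies gives
\[
\Delta:=\sum_{S\in\Sc_1}\nu(S)-\sum_{S\in\Sc_2}\nu(S)=I(\xi_3;\xi_4)-I(\xi_3;\xi_4\mid\xi_1)-I(\xi_3;\xi_4\mid\xi_2)-I(\xi_1;\xi_2).
\]
Fixing $\xi_1$ or $\xi_2$ makes one of $\xi_3,\xi_4$ constant. Hence $\Delta=I(\xi_3;\xi_4)>0$.

Fix an integer $D$ with $D\Delta>35$. For $a\in[4]$ and $S\subseteq[4]\setminus\{a\}$, let $n_{a|S}=\lfloor DH(\xi_a\mid\xi_S)\rfloor+1$ and $n_a=n_{a|\emptyset}$. The \emph{slots of class $a$} are the pairs $(a,j)$ with $j\in[n_a]$. Let
\[
\Omega_{a|S}=\{(a,j):n_{a|S}<j\leq n_a\},\qquad\text{so that}\qquad|\Omega_{a|S}|\geq DI(\xi_a;\xi_S)-1.
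\]
Every message will belong to a slot, and hence to a class. There is one receiver for each $S\in\Sc_1\cup\Sc_2$.
\begin{enumerate}
\item[(i)] Receiver $S=\{a,a'\}\in\Sc_1$, where $a<a'$, demands one message in each slot of $\Omega_{a'|\{a\}}$. Its side information consists of all the other messages of classes $a$ and $a'$.
\item[(ii)] Receiver $S\in\Sc_2$ demands one message in each slot of $\bigcup_{a\notin S}\Omega_{a|S\cup[a-1]}$. It knows all the other messages.
\end{enumerate}
Different receivers demand different messages, even in the same slot, and there are no further messages. Let $W_S$ be the demand set of receiver $S$, let $N_0$ be the number of messages, and let $G_1$ be the ESUP of this problem.

\begin{lemma}\label{lem:code}
We have $\bopt{G_1}<N_0/5$.
\end{lemma}
\begin{proof}
For $S\in\Sc_1$ we have $|W_S|\geq D\nu(S)-1$. For $S\in\Sc_2$ the chain rule gives $|W_S|\geq D(\nu([4])-\nu(S))-(4-|S|)$. Hence
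\[
N_0\geq5D\nu([4])+D\Delta-15>5\big(D\nu([4])+4\big).
\]
It suffices to show that $\bopt{G_1}\leq D\nu([4])+4$. We use random binning, followed by a covering with translates as in~\cite{AHLSW}.

Let $m$ be a large multiple of $4$. Let $\mathcal T$ be the set of quadruples $\omega=(\omega_1,\dots,\omega_4)$ of binary strings of length $Dm$ whose joint empirical distribution is that of $\xi_{[4]}$. We use two standard bounds on type classes~\cite{CK}. First, $\log|\mathcal T|=DmH(\xi_{[4]})-o(m)$. Second, among the members of $\mathcal T$ with a given $\omega_S$, the string $\omega_a$ takes at most $|\Fb|^{DmH(\xi_a\mid\xi_S)}$ values.

Choose uniformly random maps $\varphi_a:\{0,1\}^{Dm}\to(\Fb^m)^{n_a}$ for $a\in[4]$. Call $\omega\in\mathcal T$ \emph{bad} if, for some $a$ and $S\subseteq[4]\setminus\{a\}$, there is an $\omega'\in\mathcal T$ with $\omega'_S=\omega_S$ and $\omega'_a\neq\omega_a$ such that $\varphi_a(\omega_a)$ and $\varphi_a(\omega'_a)$ agree in their first $n_{a|S}$ components. Since $n_{a|S}>DH(\xi_a\mid\xi_S)$, a union bound over the values of $\omega'_a$ shows that each $\omega$ is bad with probability $o(1)$. Fix maps for which at most half of $\mathcal T$ is bad.

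Let $\mathcal Z$ be the space of arrays with one entry from $\Fb^m$ in each slot. Let $\mathcal C\subseteq\mathcal Z$ consist of the arrays $(\varphi_a(\omega_a))_{a\in[4]}$ with $\omega$ not bad. The case $S=\emptyset$ of the definition shows that, within $\mathcal C$, the entries of class $a$ determine $\omega_a$. So $|\mathcal C|\geq|\mathcal T|/2$. The general case then gives the following property.
\begin{enumerate}
\item[$(*)$] Within $\mathcal C$, the entries of the classes in $S$ and the first $n_{a|S}$ entries of class $a$ determine the entries in $\Omega_{a|S}$.
\end{enumerate}
Every translate of $\mathcal C$ also has property $(*)$. A random choice of $\lfloor(|\mathcal Z|/|\mathcal C|)\ln|\mathcal Z|\rfloor+1$ translates leaves fewer than one point of $\mathcal Z$ uncovered on average. Fix a choice that covers $\mathcal Z$.

The encoder forms the array whose entry in each slot is the sum of the messages in that slot. It sends the index of a translate containing this array. The rate is at most
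\[
\sum_an_a-DH(\xi_{[4]})+o(1)\leq D\nu([4])+4+o(1).
\]
A receiver in $\Sc_1$ applies $(*)$ once. A receiver $S\in\Sc_2$ applies it to the classes $a\notin S$ in increasing order, with $S\cup[a-1]$ in place of $S$. Each receiver thus learns the sums in the slots of its demands, and it knows all the other messages in those slots.
\end{proof}

\subsection{An Entropy Inequality for the Lexicographic Powers}

For $t\geq2$, let $G_t=G_1\bullet G_{t-1}$. The graph $G_t$ has $N_0^t$ vertices.

\begin{lemma}\label{lem:ingleton}
Let $t\geq1$. Let $\xb_j$ be independent finite random variables indexed by the vertices of $G_t$, and for each vertex $j$ let $\yb_j$ be a function of these variables. Put $\yb=(\yb_j)_j$, $\alpha_j=H(\yb_j\mid\xb_{\neq j})$ and $\eta_j=H(\yb_j\mid\xb_{K_j},\xb_j)$. Then
\[
H(\yb)\geq5^{-t}\sum_j\alpha_j-2\sum_j\eta_j.
\]
\end{lemma}
\begin{proof}
Let $\eta=\sum_j\eta_j$. For $t=1$ we prove the stronger bound
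\begin{equation}\label{eq:base}
H(\yb)\geq\frac15\sum_j\alpha_j-\eta.
\end{equation}
For $S\subseteq[4]$, let $X_S$ be the tuple of all $\xb_j$ with class in $S$, and let $\tau(S)=I(\yb;X_S)$. For each of the ten receivers $S$, let $\yb^S=(\yb_j,\,j\in W_S)$ and $\overline W_S=[N_0]\setminus W_S$. The $\xb_j$ are independent, and $K_j\subseteq\overline W_S$ for $j\in W_S$. Hence
\begin{equation}\label{eq:group}
H(\yb^S\mid\xb_{\overline W_S})=I(\xb_{W_S};\yb^S\mid\xb_{\overline W_S})\geq\sum_{j\in W_S}I(\xb_j;\yb_j\mid\xb_{\overline W_S})\geq\sum_{j\in W_S}(\alpha_j-\eta_j).
\end{equation}
For $S\in\Sc_1$ the left side is at most $H(\yb^S)$. For $S\in\Sc_2$ it is at most $H(\yb\mid X_S)=H(\yb)-\tau(S)$, because the demands lie outside the classes in $S$. Summing~\eqref{eq:group} over the ten receivers gives
\begin{equation}\label{eq:ten}
5H(\yb)+\sum_{S\in\Sc_1}H(\yb^S)-\sum_{S\in\Sc_2}\tau(S)\geq\sum_j\alpha_j-\eta.
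\end{equation}

Let $F,F'$ be functions of $\yb$, and let $S,S'\subseteq[4]$. Then
\begin{align}
H(F)&\leq\tau(S)+H(F\mid X_S),\label{eq:one}\\
I(F;F')&\leq\tau(S\cap S')+H(F\mid X_S)+H(F'\mid X_{S'}).\label{eq:two}
\end{align}
The first bound follows from data processing. For the second, we have
\[
I(F;F')\leq I(F;X_{S\cap S'})+I(F;X_{S'\setminus S}\mid X_{S\cap S'})+H(F'\mid X_{S'}).
\]
Since the classes are independent, the middle term is at most $I(F;X_{S'\setminus S}\mid X_S)\leq H(F\mid X_S)$.

By the definition of mutual information and by submodularity,
\begin{align*}
\sum_{S\in\Sc_1}H(\yb^S)&=I(\yb^{13};\yb^{23})+I(\yb^{14};\yb^{24})+I(\yb^{13},\yb^{23};\yb^{14},\yb^{24})\\
&\qquad+H(\yb^{13},\yb^{23},\yb^{14},\yb^{24})+H(\yb^{34})\\
&\leq I(\yb^{13};\yb^{23})+I(\yb^{14};\yb^{24})+I(\yb^{13},\yb^{23};\yb^{14},\yb^{24})\\
&\qquad+H(\yb^{13},\yb^{14},\yb^{34})+H(\yb^{23},\yb^{24},\yb^{34}).
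\end{align*}
For $S\in\Sc_1$ we have $H(\yb^S\mid X_S)\leq\sum_{j\in W_S}\eta_j$, since the demands and the side information of this receiver lie in the classes in $S$. By~\eqref{eq:two}, the three mutual informations sum to at most $\tau(3)+\tau(4)+\tau(12)+2\eta$. By~\eqref{eq:one}, the two entropies sum to at most $\tau(134)+\tau(234)+2\eta$. Substituting into~\eqref{eq:ten} proves~\eqref{eq:base}.

Now let $t\geq2$. Let $\tilde\xb_i$ and $\tilde\yb_i$ be the tuples of variables in block $i$ of $G_1\bullet G_{t-1}$. We have $H(\tilde\yb_i\mid\tilde\xb_{K_i},\tilde\xb_i)\leq\sum_j\eta_{(i,j)}$. Applying~\eqref{eq:base} to the blocks gives
\[
H(\yb)\geq\frac15\sum_iH(\tilde\yb_i\mid\tilde\xb_{\neq i})-\eta.
\]
Apply the induction hypothesis inside block $i$ for each value of $\tilde\xb_{\neq i}$, and average. The extra conditioning leaves each $\alpha_{(i,j)}$ unchanged and can only decrease each $\eta_{(i,j)}$. So
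\[
H(\tilde\yb_i\mid\tilde\xb_{\neq i})\geq5^{1-t}\sum_j\alpha_{(i,j)}-2\sum_j\eta_{(i,j)}.
\]
The lemma follows because $1+2/5\leq2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonlinear}}

Let $\epsilon=r-1\leq1/20$, and choose $t\geq1$ with $1/(20\epsilon)<5^t\leq1/(4\epsilon)$. Consider
\[
G=\Bc_q(3,1,1)\bullet G_t.
\]
Its blocks are indexed by the labels. By~\eqref{eq:lex} and Lemma~\ref{lem:window}, $\bopt{G}\leq3(\bopt{G_1})^t$.

With $Q_1,Q_3$ as in Section~\ref{sec:family}, let $Z$ be block $Q_1$, and let $U$ be a uniformly random receiver in block $Q_3$. Then $Z\subseteq Y_U$. By Lemma~\ref{lem:mix} and averaging over the choice within the block, $U$ and $Z$ are $\delta_q$-independent.

Take any valid code for $G$ with locality at most $r$. Every receiver $i$ satisfies
\[
H(\cb_{R_i}\mid\xb_{K_i},\xb_i)=H(\cb_{R_i}\mid\xb_{K_i})-m\leq\epsilon m.
\]
Fix $T\subseteq[\ell]$ and a label $P$. Apply Lemma~\ref{lem:ingleton} inside block $P$ with $\yb_j=\cb_{T\cap R_{(P,j)}}$, for each value of the messages outside the block, and average. The averaged $\eta_j$ is at most $\epsilon m$. The averaged $\alpha_j$ equals $h_{T\cap R_{(P,j)}}(\{(P,j)\})$, which is at least $I_{(P,j)}(T)$ by Lemma~\ref{lem:h}. Therefore
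\[
h_T(\text{block }P)\geq5^{-t}\sum_jI_{(P,j)}(T)-2N_0^t\epsilon m.
\]
The labels $Q_1$ and $Q_3$ have the same distribution, and $2\cdot5^t\epsilon\leq1/2$. Averaging over $P$ gives
\[
\Eb\,h_T(Z)\geq(N_0/5)^t\big(\Eb\,I_U(T)-m/2\big).
\]
So Corollary~\ref{cor:limit} applies with $w=1$, $\theta=1/2$ and $\gamma=(N_0/5)^t$. For large $q$ it gives $\beta^*_G(r)\geq(N_0/5)^t/(4\epsilon)$.

By Lemma~\ref{lem:code}, we can write $N_0/(5\bopt{G_1})=5^{2\kappa}$ with $\kappa>0$. Then
\[
\frac{\beta^*_G(r)}{\bopt{G}}\geq\frac{5^{2\kappa t}}{12\epsilon}\geq\frac{(20\epsilon)^{-2\kappa}}{12\epsilon}.
\]
This is at least $\epsilon^{-1-\kappa}$ for all small enough $\epsilon$.\hfill$\square$

\section{Conclusion}

For every locality $r>1$, we found the worst-case optimal rate of unicast problems with linear rate at most $\lambda$ and at least $w$ demands per receiver, when $\lambda>w+1$. The worst-case loss relative to linear coding is exactly $r/(r-1)$, and the loss relative to non-linear coding is strictly larger when $r$ is close to one. Three questions remain open here: whether the latter loss is finite for each fixed $r>1$, what the exact value is at the boundary $\lambda=w+1$, and whether a constant factor loss is possible with a message length polynomial in the number of receivers.

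\end{document}
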